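# Benjamini–Hochberg Plus One Clump: Asymptotic False Discovery Control for Smooth, Positively Correlated Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth random field can be thresholded at the familywise level, or by the Benjamini–Hochberg rule applied to volumes. Either threshold can be the lower one. We ask whether the false discovery rate (FDR) can be controlled by a threshold that never exceeds either, and how low it can go. We consider homogeneous Gaussian noise with known, nonnegative, aperiodic and locally quadratic correlation, and construct such a threshold. Its FDR is at most $(1+o(1))\alpha$, uniformly over nonnegative signals, as the volume of the domain divided by $\alpha$ tends to infinity. In the plane, the rule adds the mean area of one noise clump to the rejected area in the Benjamini–Hochberg criterion. In every dimension $d\ge2$ its critical curve is an explicit renewal series, and any higher curve violates the bound as $\alpha\to0$. In that limit, the usual planar rule spends only the fraction $1/e$ of its level under the global null.

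*Keywords:* false discovery rates, random fields, renewal theory, step-up procedures.

## 1. INTRODUCTION

We study how low a smooth field can be thresholded while the volume fraction of false discoveries stays under control. With finitely many tests, the procedure of Benjamini and Hochberg (1995), abbreviated BH, rejects everything that Bonferroni's procedure rejects. For fields, passing from familywise error to FDR can lose discoveries, because the familywise threshold exploits smoothness and the BH threshold does not.

Our setting is that of Perone Pacifico, Genovese, Verdinelli and Wasserman (2003), henceforth PGVW. Let $S\subset\mathbb R^d$ be a finite union of *blocks*, meaning unit cubes of the integer lattice. We observe $X=\mu+Z$ on $S$, where $\mu\ge0$ is an arbitrary measurable function. The noise $Z$ is a homogeneous Gaussian field with continuous paths, mean zero and variance one. Throughout, its correlation is known and satisfies

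$$0\le\rho(s)<1\quad(s\ne0),\qquad \rho(s)=1-s^TBs+o(\|s\|^2)\quad(s\to0),\tag{1}$$

with $B$ positive definite. Let $S_0=\{\mu=0\}$, let $\lambda$ be Lebesgue measure, and put

$$R(t)=\lambda\{s\in S:X(s)\ge t\},\qquad \Gamma(t)=\frac{\lambda\{s\in S_0:X(s)\ge t\}}{R(t)},$$

with $0/0=0$. The FDR of a threshold $T$ is $\mathbb E\,\Gamma(T)$.

Write $\bar\Phi$ and $\varphi$ for the standard normal tail and density, and define

$$\hat p(t,A)=\frac{\lambda(A)\bar\Phi(t)}{a(t)},\qquad a(t)=\frac{\pi^{d/2}}{t^d\sqrt{\det B}}.\tag{2}$$

For fixed $S$, Theorem 7.1 of Piterbarg (1996) gives $\mathbb P(\sup_SZ\ge t)\sim\hat p(t,S)$ as $t\to\infty$. PGVW build their procedure on this approximation. The *familywise threshold* $z$ is the largest root of $\hat p(z,S)=\alpha$, where $\alpha\le1/2$. We always take $z$ large, which amounts to taking $\lambda(S)/\alpha$ large. The number $a=a(z)$ is the asymptotic mean volume of a clump of noise above $z$.

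The *BH threshold* $T_{BH}$ is the least $t$ with $\lambda(S)\bar\Phi(t)\le\alpha R(t)$. It lies below $z$ when the signal is widespread, but it can miss a narrow peak that exceeds $z$.

PGVW compare their boundary with the BH line and find it more conservative. They obtain FDR control by enlarging a familywise rejection region by a bounded factor. This leaves a natural question: *what should replace the BH line for a smooth field, if we want the discoveries of both methods?* Our answer has three parts.

1. For $d\ge2$, the least $t$ satisfying
$$\frac{\lambda(S)\bar\Phi(t)}{R(t)+a}\le\alpha\tag{3}$$
is never above $z$ or $T_{BH}$. Its FDR is at most $(1+o(1))\alpha$ as $z\to\infty$, uniformly in $\mu$. For $d=1$ the same holds for $\min(z,T_{BH})$.

2. For $d=2$, rule (3) is maximal: every higher critical curve violates this bound as $\alpha\to0$. For $d\ge3$ we find a higher curve that is valid, and it is maximal in the same sense.

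3. We compute the limiting FDR of a general step-up rule, as $\alpha\to0$, for strong localized signals. This measures how much of its level BH leaves unused.

The closest earlier theorem is due to Blanchard, Delattre and Roquain (2014). They prove that $T_{BH}$ controls the FDR, without asymptotics, over a continuum of positively dependent tests. For finite Gaussian problems, Fithian and Lei (2022) improve BH by calibrating each test numerically given a residual. We use the same conditioning. Li and Ji (2005) proposed, on the strength of simulations, starting the BH line at $\alpha$ divided by an effective number of tests. Rule (3) is essentially their line, with $\lambda(S)/a$ as that number. Our results show that, with this choice, the line is asymptotically sharp in the plane, conservative in higher dimensions, and invalid on the real line.

Other work counts peaks or clusters instead of volume (Siegmund, Zhang and Yakir, 2011; Cheng and Schwartzman, 2017), or models the signal as random (Sun et al., 2015). Our proofs borrow the localization of Pickands (1969), the clump and sojourn arguments of Aldous (1989) and Berman (1992), and a renewal coupling in the manner of Brown (1980).

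## 2. CRITICAL CURVES

We measure volumes in units of $a$, and tail areas by $\ell(t)=\bar\Phi(t)/\bar\Phi(z)$. The following is a version of the self-consistency condition of Blanchard and Roquain (2008).

**Definition 1** A *critical curve* is a continuous nondecreasing function $\beta:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and is $O(x)$ at infinity. A threshold $T\in(-\infty,\infty]$ *respects* $\beta$ if

$$\ell(T)\le\beta\big(R(T)/a\big).\tag{4}$$

It is *monotone* if raising $X$ pointwise never raises $T$. The *step-up threshold* $T_\beta$ is the least value satisfying (4).

The threshold $T_\beta$ is monotone. It satisfies (4) with equality, since otherwise a slightly smaller value would qualify. Because $\bar\Phi(z)=\alpha a/\lambda(S)$, the curves $1$, $x$ and $1+x$ give $z$, $T_{BH}$ and rule (3), respectively.

## 3. THE RENEWAL CURVE

Write $m!$ for the gamma function at $m+1$, and put

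$$\gamma=2/d,\qquad H(v)=\big((d/2)!\,v\big)^{\gamma},\qquad \bar G(v)=e^{-H(v)}.$$

The survival function $\bar G$ has integral one. It describes the limiting volume of a clump in units of $a$ (Nosko, 1969; Friston et al., 1994).

A heuristic suggests which curve to use. Suppose a strong signal occupies volume $ra$, and the noise has one high peak, with familywise p-value $\alpha g$. At threshold $t$ the peak covers volume $va$, where $g\approx\ell(t)\bar G(v)$. The step-up rule should therefore stop at $g=\beta(r+v)\bar G(v)$, with false discovery proportion $v/(r+v)$. Integrating over $g$, the FDR is $\alpha$ for every $r$ when

$$\int_0^\infty\frac{r}{(r+v)^2}\,\beta(r+v)\bar G(v)\,dv=1\qquad\text{for all }r>0.\tag{5}$$

**Definition 2** Let $W_1,W_2,\dots$ be independent with survival function $\bar G$, and let $\Sigma_k=W_1+\dots+W_k$, with $\Sigma_0=0$. For $d\ge2$ the *renewal curve* is

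$$\beta_d(x)=\sum_{k\ge0}\mathbb E\left(\frac{x}{x+\Sigma_k}\right)^2\quad(x>0),\qquad\beta_d(0)=1.\tag{6}$$

For $d=1$ we set $\beta_1(x)=\max(1,x)$.

**Lemma 1** *Let $d\ge2$ and $\kappa_d=d!/\{2((d/2)!)^2\}$. Then $\beta_d$ is a critical curve, and*

$$x+1\le\beta_d(x)\le x+\kappa_d.$$

*For each $r\ge0$, the function $v\mapsto\beta_d(r+v)\bar G(v)$ is strictly decreasing.*

Since $\kappa_2=1$, we have $\beta_2(x)=1+x$. In three dimensions, $\kappa_3=16/(3\pi)\approx1.70$.

**Lemma 2** *Let $d\ge2$. For $c\ge0$ and $r>0$, put*

$$I_c(r)=\int_{cr}^\infty\frac{r}{(r+v)^2}\,\beta_d(r+v)\bar G(v)\,dv.$$

*Then $I_0\equiv1$, so $\beta_d$ solves (5). Moreover, each $I_c$ is nonincreasing in $r$.*

In the heuristic, $r$ is fixed. For a general signal, a higher noise peak lowers the threshold and brings in rejections elsewhere, in a way we cannot predict. The next inequality covers every such response.

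**Lemma 3** *Let $d\ge1$. Let $r(g)$ and $v(g)$ be nonnegative, nonincreasing functions on an interval $I\subset(0,\infty)$. Suppose that $g\le\beta_d(r+v)\bar G(v)$ wherever $v>0$. Then*

$$\int_I\frac{v(g)}{r(g)+v(g)}\,dg\le1.$$

All proofs are collected in Section 6.

## 4. CONTROLLING THE FDR

Let $S_0^+$ be the union of the blocks of $S$ that meet $S_0$.

**Theorem 1** *Assume (1). There is a function $\varepsilon(z)\to0$, depending only on $\rho$, with the following property. For every $S$, every $\alpha\le1/2$, every $\mu\ge0$ and every monotone threshold $T$ that respects $\beta_d$,*

$$\mathbb E\,\Gamma(T)\le(1+\varepsilon(z))\,\alpha\,\frac{\lambda(S_0^+)}{\lambda(S)}.$$

*In particular this holds for $T_{\beta_d}$, and $T_{\beta_d}\le\min(z,T_{BH})$.*

The theorem covers both a growing domain with fixed $\alpha$ and a fixed domain with $\alpha\to0$. It requires no mixing condition, and no smoothness, sparsity or strength of the signal.

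**Remark 1** The simulations of PGVW use $S=[0,1]^2$ and $\rho(s)=\exp(-100\|s\|^2)$. At $\alpha=0.05$ this gives $z\approx3.68$ and $a\approx0.0023$. On their $256\times256$ grid, rule (3) adds about 150 pixels to the rejection count in the BH criterion. ■

PGVW refine $z$ by stepping down. With approximation (2), the continuum form of their confidence superset for $S_0$ is $U=\{X\le t^*\}$, where

$$t^*=\sup\{t>0:\hat p(t,\{X\le t\})\ge\alpha\}.$$

Our threshold also captures the discoveries gained in this way, unless they fill most of the domain.

**Lemma 4** *Let $d\ge2$ and let $z$ exceed a constant depending only on $\rho$. If $\lambda(U)\ge\lambda(S)/2$, then $T_{\beta_d}\le t^*$.*

Theorem 1 also yields a confidence envelope for the process $\Gamma$.

**Corollary 1** *Assume (1) and $d\ge2$. With probability at least $1-(1+\varepsilon(z))\alpha$, simultaneously for all $t$ with $R(t)>0$,*

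$$\Gamma(t)\le\inf_{t'\ge t}\frac{R(t)-R(t')+\big(\lambda(S)\bar\Phi(t')/\alpha-a\big)_+}{R(t)}.$$

Taking $t'=\max(t,z)$ gives the single-step version of the PGVW envelope. Taking $t'=t$ gives a bound below the single-step Simes envelope, whose step-down forms appear in Goeman and Solari (2011) and Rosenblatt et al. (2018). Asymptotically, the two can be used together without splitting $\alpha$.

## 5. THE LIMITING FDR AND MAXIMALITY

For $r\ge0$, let $\mu_r$ equal $4z$ on a ball of volume $ra$, centered at a fixed interior point of $S$, and zero elsewhere. Thus $\mu_0$ is the global null.

**Theorem 2** *Assume (1), fix $S$ and a critical curve $\beta$, and let $\alpha\to0$. Under $\mu_r$ with $r>0$,*

$$\frac{\mathbb E\,\Gamma(T_\beta)}{\alpha}\longrightarrow\int_0^\infty\frac r{(r+v)^2}\,\sup_{w\ge v}\{\beta(r+w)\bar G(w)\}\,dv.\tag{7}$$

*Under $\mu_0$, if $\beta(0)=0$, the limit is $\sup_w\beta(w)\bar G(w)$.*

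**Corollary 2** *In the setting of Theorem 2, let $d\ge2$. For $\beta_d$, the limit (7) equals one for every $r>0$. If $\beta\ge\beta_d$ on $[r,\infty)$, with strict inequality somewhere on that half-line, then (7) exceeds one. Hence no critical curve $\beta\ge\beta_d$ other than $\beta_d$ satisfies the conclusion of Theorem 1.*

**Remark 2** For BH under the global null, the limit is $(d/2e)^{d/2}/(d/2)!$. This equals $0.48$, $0.37$ and $0.31$ for $d=1,2,3$. In the plane, with $r\ge1$, the limit is $\int_0^\infty r(r+v)^{-1}e^{-v}dv$, which is $0.60$ at $r=1$ and $0.85$ at $r=5$. The renewal curve recovers the whole shortfall in these cases. ■

**Remark 3** Rule (3) fails for $d=1$. There $\int v\bar G(v)\,dv=2/\pi$. Dropping the supremum in (7) shows that the limit for $\beta(x)=1+x$ is at least $1+(1-2/\pi)/r+O(r^{-2})$, which exceeds one for large $r$. We do not claim that $\beta_1$ is maximal. ■

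## 6. PROOFS

**Lemma 1** *(Shape of the renewal curve.)*

PROOF. Let $L(\theta)=\int_0^\infty e^{-\theta v}\bar G(v)\,dv=(1-\mathbb Ee^{-\theta W_1})/\theta$. Insert $y^{-2}=\int_0^\infty\theta e^{-\theta y}d\theta$ in (6) and sum the geometric series:

$$\beta_d(x)=x^2\int_0^\infty\frac{e^{-\theta x}}{L(\theta)}\,d\theta.\tag{8}$$

Since $\gamma\le1$, $\bar G$ is completely monotone. Thus $\bar G(v)=\mathbb Ee^{-v/\Lambda}$ for a positive variable $\Lambda$, with $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2=\int v\bar G=\kappa_d$. It follows that $L(\theta)=\mathbb E\{\Lambda/(1+\theta\Lambda)\}$. Jensen's inequality, under the law of $\Lambda$ and under its size-biased law, gives

$$(1+\kappa_d\theta)^{-1}\le L(\theta)\le(1+\theta)^{-1}.$$

The bounds on $\beta_d$ follow from (8). Monotonicity and continuity, including at zero, follow from (6) by dominated convergence.

Substituting $\theta=w/x$ in (8) gives $\beta_d(x)=\int_0^\infty k(x,w)e^{-w}dw$, where

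$$k(x,w)=\frac{x}{L(w/x)}=\left(\int_0^\infty e^{-H(x)\sigma^\gamma-w\sigma}d\sigma\right)^{-1}.$$

Here $k(x,0)=x$ and $k\le x+\kappa_dw$. From $\sigma^\gamma\le1-\gamma+\gamma\sigma$ we obtain

$$0\le\partial_xk\le H'(x)\{(1-\gamma)k+\gamma\,\partial_wk\}.$$

Multiply by $e^{-w}$ and integrate by parts. This gives

$$\beta_d'(x)\le H'(x)\{\beta_d(x)-\gamma x\}<H'(x)\beta_d(x).$$

As $H'$ is nonincreasing, the logarithmic derivative of $\beta_d(r+v)\bar G(v)$ is less than $H'(r+v)-H'(v)\le0$. □

**Lemma 2** *(The renewal identity.)*

PROOF. In the $k$th term of (6), write $\bar G(v)=\mathbb P(W_{k+1}>v)$ and substitute $v=r\tau-\Sigma_k$. Then

$$I_c(r)=\int_0^\infty\frac{\sum_k\mathbb P(\Sigma_k/r+c<\tau<\Sigma_{k+1}/r)}{(1+\tau)^2}\,d\tau=\int_0^\infty\frac{\mathbb P(\mathrm{Age}_r(\tau)>c)}{(1+\tau)^2}\,d\tau,$$

where $\mathrm{Age}_r(\tau)$ is the time since the last point of the renewal process $\{\Sigma_k/r\}$. Taking $c=0$ gives $I_0=1$.

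The gaps of this process have hazard rate $r^\gamma H'$. Construct all the processes from one unit Poisson process on $(0,\infty)^2$. After a renewal at $\tau_0$, the next one is the first $\tau$ carrying a point $(\tau,y)$ with $y\le r^\gamma H'(\tau-\tau_0)$.

Let $r<r'$, and suppose that an $r$-renewal $\tau_0$ is also an $r'$-renewal. Until the next $r$-renewal, the $r'$-process has the smaller age. Since $H'$ is nonincreasing, it has the larger hazard, so it accepts that next renewal too. By induction, $\mathrm{Age}_{r'}\le\mathrm{Age}_r$ at all times. □

**Lemma 3** *(The inequality for one peak.)*

PROOF. First let $d\ge2$. For $r\ge0$ and $0\le q<1$ define

$$\Psi_r(q)=\beta_d\Big(\frac r{1-q}\Big)\bar G\Big(\frac{rq}{1-q}\Big),\qquad f(r,g)=\lambda\{q\in[0,1):\Psi_r(q)>g\}.$$

By Lemma 1, $\Psi_r$ is strictly decreasing for $r>0$, while $\Psi_0\equiv1$. The hypothesis implies

$$v/(r+v)\le f(r,g).$$

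Indeed, for $r,v>0$ it says that $g\le\Psi_r(v/(r+v))$. For $r=0<v$ it gives $g<1$, by Lemma 1.

Next put

$$F(r,g)=\int_0^gf(r,g')\,dg'=\int_0^1\min(\Psi_r(q),g)\,dq=\min_{0\le q_0\le1}\Big\{gq_0+\int_{q_0}^1\Psi_r(q)\,dq\Big\}.$$

For $r>0$, the last integral equals $I_c(r)$ with $c=q_0/(1-q_0)$. Lemma 2 shows that $F(r,g)$ is nonincreasing in $r>0$ and is at most $\min(1,g)=F(0,g)$.

Suppose that $r(g)$ takes the values $r_1\ge\dots\ge r_n$ on successive intervals $(g_{i-1},g_i)$. Since $F(r_i,g_i)\le F(r_{i+1},g_i)$,

$$\int f(r(g),g)\,dg=\sum_i\{F(r_i,g_i)-F(r_i,g_{i-1})\}\le F(r_n,g_n)\le1.$$

For general $r(g)$, apply this to $\lceil mr(g)\rceil/m$ on a compact subinterval of $I$. The approximation is exact where $r=0$, and $f$ is lower semicontinuous in $r>0$. Fatou's lemma finishes this case.

Now let $d=1$ and $x=r+v$. If $v$ vanishes for $g>1$, the integral is at most one. Otherwise, the hypothesis and the monotonicity of $x$ give $x>1$ wherever $v>0$, so $g\le x\bar G(v)$ there. If $v(g_0)>w>0$, then

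$$\int_{I\cap(0,g_0]}\frac{dg}{x(g)}\le\frac{g_0}{x(g_0)}\le\bar G(w).$$

Hence $\int_I\mathbf 1\{v>w\}x^{-1}dg\le\bar G(w)$. Integrate over $w$. □

**Theorem 1** *(FDR control.)*

PROOF. We bound the contribution of each small cell. Lemma 3 handles rejections near the level $z$, and the argument of Benjamini and Yekutieli (2001) handles lower ones. Each bound alone could use up the full level, so we must also show that the two do not add.

A linear change of coordinates makes $B=I/2$ and $a=(2\pi)^{d/2}z^{-d}$. The blocks become translates of a parallelepiped $P$ centered at zero. Choose $\kappa$ with $\beta_d(x)\le x+\kappa$ for all $x$.

Fix $K\ge1$, an integer $J\ge1$, and $C>2$. Below, $o(1)$ refers to $z\to\infty$ with these fixed. The letter $\delta$ denotes any bound that tends to zero when first $z\to\infty$ and then $C\to\infty$. Both are uniform in $S,\alpha,\mu,T$ and the cell.

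*Step 1: cells.* Let $D=KP$ and $\zeta=K\lceil z/K\rceil$, so that $\zeta\ge z$ and $\zeta/z\to1$. Divide each block into translates of $D/\zeta$, and fix one cell $Q=s_0+D/\zeta$. Put

$$x=R(T)/a,\qquad v=\lambda(Q\cap S_0\cap\{Z\ge T\})/a,\qquad r=x-v.$$

Then $v\le\lambda(D)$, and $\Gamma(T)$ is the sum of $v/x$ over the cells in $S_0^+$.

Write $Z=Y+u\,\rho(\cdot-s_0)$, where $u=Z(s_0)$ is independent of the field $Y$. For fixed $Y$, raising $u$ raises $X$, because $\rho\ge0$. Thus $T=T(u)$ is nonincreasing, while $v$ and $r$ are nondecreasing.

For $s=s_0+w/\zeta$ with $w\in D$, and $u=z+y/z$,

$$z(Z(s)-z)=\rho(w/\zeta)\,y+\eta_z(w),\qquad \eta_z(w)=zY(s)-z^2\{1-\rho(w/\zeta)\}.\tag{9}$$

Let $\xi$ be the mean-square gradient of $Z$ at $s_0$. It is standard normal and is a function of $Y$. By (1), $\eta_z(w)$ converges in mean square to

$$\eta(w)=\xi^Tw-\|w\|^2/2.$$

The increments of $\eta_z$ have variance at most $\|w-w'\|^2$. Write $\|\cdot\|_D$ for the supremum norm on $D$. The inequalities of Dudley and Borell give $\|\eta_z-\eta\|_D\to0$ in probability, and show that $\mathbb Ee^{8\|\eta_z\|_D}$ is bounded.

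Let $M=\max_D\eta$, attained at $w^*$. Since $D$ is convex,

$$\eta(w)\le M-\|w-w^*\|^2/2\qquad(w\in D).\tag{10}$$

Choose $\epsilon_z\to0$ with $\mathbb P(\|\eta_z-\eta\|_D>\epsilon_z)\to0$, and define the $Y$-measurable event

$$\mathcal G=\{\|\eta_z-\eta\|_D\le\epsilon_z,\ \|\eta\|_D\le C-1\}.$$

*Step 2: a dividing level.* Set $z_i=z-iC/z$ for integers $i$. Recall that $\ell(z+y/z)\to e^{-y}$ uniformly for bounded $y$.

The events $E_i=\{T(z_i)\le z_i\}$ depend only on $Y$, and they decrease with $i$. The sets $E_{j-1}\setminus E_{j+2}$ for $j=3,6,\dots,3J$ are therefore disjoint. Fix one of these $j$ for which

$$\mathbb E[e^M;E_{j-1}\setminus E_{j+2}]\le\mathbb Ee^M/J.\tag{11}$$

For large $z$, (9) shows that $\sup_QZ\ge z_j$ forces $y\ge-2(jC+\|\eta_z\|_D)$. Log-concavity of $\bar\Phi$ gives $\ell(z-h/z)\le e^{2h}$ for $h\ge0$ and $z\ge1$. Hence

$$\mathbb P\big(\mathcal G^c,\ \sup\nolimits_QZ\ge z_j\big)\le\bar\Phi(z)\,e^{12JC}\,\mathbb E[e^{4\|\eta_z\|_D};\mathcal G^c]\le\delta\bar\Phi(z).\tag{12}$$

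The last step uses Cauchy–Schwarz and the Gaussian tail of $\|\eta\|_D$, which dominates the factor $e^{12JC}$.

Split $v=v_++v_-$, where $v_+$ counts the points with $Z(s)>z_j$ and $v_-$ counts the rest.

*Step 3: the high part.* On $\mathcal G$, (9) shows that $v_+>0$ requires $u>z_{j+1}$ when $z$ is large. Also $\mathbb P(u>z_{-1})\le\delta\bar\Phi(z)$ and $v/x\le1$. By (12),

$$\mathbb E[v_+/x]\le\delta\bar\Phi(z)+\mathbb E[N;\mathcal G],\qquad N=\int_{z_{j+1}}^{z_{-1}}\frac vx\,\varphi(u)\,du.$$

On $E_{j+2}$ we have $T(u)\le z_{j+2}$ throughout this integral. Then (4) gives $x\ge\ell(z_{j+2})-\kappa$, and so

$$N\le\frac{\lambda(D)\,\bar\Phi(z_{j+1})}{\ell(z_{j+2})-\kappa}\le\delta\bar\Phi(z).$$

For a bound valid on all of $\mathcal G$, suppose $v>0$. The points $w\in D$ counted by $v$ have volume at least $(2\pi)^{d/2}v$. This is the volume of a ball of radius $\sqrt{2H(v)}$. By (10), the infimum of $\eta$ over those points is at most $M-H(v)$. Since $Z\ge T$ at each of them, (9) yields

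$$z(T-z)\le y+M-H(v)+o(1).$$

The terms on the right are bounded in terms of $K$, $J$ and $C$. Consequently there are constants $c_z\to1$ such that

$$g:=c_ze^{-M}\ell(u)\le\ell(T)\bar G(v)\le\beta_d(r+v)\bar G(v).$$

As functions of $g$, both $r$ and $v$ are nonincreasing. Changing variables from $u$ to $g$ and applying Lemma 3 gives $N\le e^M\bar\Phi(z)/c_z$. Combining the two bounds on $N$,

$$\mathbb E[v_+/x]\le\bar\Phi(z)\{\mathbb E[e^M;E_{j+2}^c]+\delta\}.\tag{13}$$

*Step 4: the low part.* Fix $s\in Q\cap S_0$. This time condition on $Z-Z(s)\rho(\cdot-s)$, and let $T_s(u')$ be the threshold when $Z(s)=u'$. It is again nonincreasing.

Suppose $T_s(u_0)\le u_0\le z_j$. For $u'\ge u_0$, (4) gives $x\ge\ell(u_0)-\kappa\ge(1-\delta)\ell(u_0)$. Therefore

$$\int_{u_0}^{z_j}\frac{\varphi(u')}{x}\,du'\le(1+\delta)\bar\Phi(z).$$

Such a $u_0$ exists only if $T_s(z_j)\le z_j$. Letting $u_0$ decrease to its infimum, we obtain

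$$\mathbb E\frac{\mathbf 1\{T\le Z(s)\le z_j\}}{x}\le(1+\delta)\bar\Phi(z)\,\mathbb P(T_s(z_j)\le z_j)\le(1+\delta)\bar\Phi(z)\,\frac{\mathbb P(T\le z_j\le Z(s))}{\bar\Phi(z_j)}.\tag{14}$$

The second inequality uses monotonicity and the independence of $Z(s)$ from its residual.

Return to the decomposition at $s_0$. If $T\le z_j$, then either $u>z_{j-1}$ or $E_{j-1}$ occurs. We have $\bar\Phi(z_{j-1})\le\delta\bar\Phi(z_j)$. On $\mathcal G$, (9) gives

$$\mathbb P(Z(s)\ge z_j\mid Y)=(1+o(1))\,e^{\eta(w)}\bar\Phi(z_j).$$

Together with (12), this bounds the last ratio in (14) by $\mathbb E[e^{\eta(w)};E_{j-1}]+\delta$.

Integrate (14) with respect to $ds/a$, which is at most $(2\pi)^{-d/2}dw$. By (10), $(2\pi)^{-d/2}\int_De^{\eta}\le e^M$. Thus

$$\mathbb E[v_-/x]\le\bar\Phi(z)\{\mathbb E[e^M;E_{j-1}]+\delta\}.\tag{15}$$

*Step 5: summation.* By (11), (13) and (15),

$$\mathbb E[v/x]\le\bar\Phi(z)\{(1+1/J)\,\mathbb Ee^M+\delta\}.$$

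There are $\lambda(S_0^+)\zeta^d/\lambda(D)$ cells in $S_0^+$, and $\bar\Phi(z)=\alpha(2\pi)^{d/2}/\{z^d\lambda(S)\}$. Finally, $2M=\|\xi\|^2-\operatorname{dist}(\xi,D)^2$, so

$$\frac{(2\pi)^{d/2}\,\mathbb Ee^M}{\lambda(D)}=\frac1{\lambda(KP)}\int_{\mathbb R^d}e^{-\operatorname{dist}(w,KP)^2/2}\,dw\longrightarrow1\qquad(K\to\infty).$$

Let $z$, $C$, $J$ and $K$ tend to infinity, in that order. This proves the FDR bound. The comparison with $z$ and $T_{BH}$ follows from $\beta_d(x)\ge\max(1,x)$. □

**Lemma 4** *(Comparison with the confidence superset.)*

PROOF. Clearly $t^*\le z$. For $t\ge t^*$ we have $\hat p(t,U)\le\alpha$, and hence $\hat p(t,S)\le2\alpha$. Since $\hat p(z-1/z,S)\sim e\alpha$, it follows for large $z$ that $t^*>z-1/z$ and $l:=\ell(t^*)\in[1,3]$.

Now $\log l\ge t^*(z-t^*)$ and $\log(z/t^*)\le(z-t^*)/t^*$. So $(z/t^*)^d\le\sqrt l$ once $t^{*2}\ge2d$. The inequality $\hat p(t^*,U)\le\alpha$ then gives $\lambda(U)\le\lambda(S)/\sqrt l$. Therefore

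$$R(t^*)\ge\lambda(S)(1-l^{-1/2})\ge(l-1)/5\ge a(l-1)$$

as soon as $a\le1/5$. Thus $t^*$ satisfies (4) for the curve $1+x$, and hence for $\beta_d$. □

**Corollary 1** *(The envelope.)*

PROOF. Apply Theorem 1 to $Z$ itself, with $\mu=0$. With the stated probability, the step-up rule for $Z$ rejects zero volume. On that event, no $t$ with $\lambda\{s\in S:Z\ge t\}>0$ satisfies (3) for $Z$. Hence

$$\lambda\{s\in S:Z\ge t\}\le(\lambda(S)\bar\Phi(t)/\alpha-a)_+\quad\text{for all }t.$$

This bounds the false volume above $t'$. The false volume between $t$ and $t'$ is at most $R(t)-R(t')$. □

**Theorem 2** *(The limiting FDR.)*

PROOF. Again take $B=I/2$. Write $T=T_\beta$ and $V(t)=\lambda(S_0\cap\{Z\ge t\})/a$, and define $t(v)$ by $\ell(t(v))=\beta(r+v)$.

Outside an event of probability $o(\alpha)$, we have $\inf_SZ\ge-2z$. Then $R(t)/a=r+V(t)$ for $t\le2z$, and $\Gamma(T)=V(T)/(r+V(T))$. Equality in (4) and the minimality of $T$ show that, for fixed $v_0>0$,

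$$V(T)\ge v_0\iff V(t(v))\ge v\ \text{ for some }v\ge v_0.$$

We claim that

$$\mathbb P(V(T)\ge v_0)/\alpha\to\sup_{v\ge v_0}\beta(r+v)\bar G(v).\tag{16}$$

*Large $v$.* Only $v\le\lambda(S)/a$ can occur. For $v\le2\lambda(S)/a$ we have $\bar\Phi(t(v))=O(\alpha)$, and hence $t(v)\ge z/2$. For $s,s'\in S$ and $t>0$, considering $Z(s)+Z(s')$ gives

$$\mathbb P(Z(s)\ge t,\,Z(s')\ge t)\le\bar\Phi\Big(t\sqrt{\tfrac2{1+\rho(s-s')}}\Big)\le\bar\Phi(t)\,e^{-ct^2\|s-s'\|^2},\tag{17}$$

where $c>0$ by (1) and compactness. So $\mathbb EV(t)^2=O(\alpha\,\ell(t))$ uniformly for $t\ge z/2$.

Let $v_1\ge\max(1,v_0)$. If $V(t(v))\ge v$ for some $v\in[2^kv_1,2^{k+1}v_1]$, then $V(t(2^{k+1}v_1))\ge2^kv_1$. Markov's inequality for $V^2$ and the bound $\beta(x)=O(x)$ show that this has probability $O(\alpha2^{-k}/v_1)$. Summing over $k$, all $v\ge v_1$ together contribute $O(\alpha/v_1)$.

*Bounded $v$.* Let $E$ be the event that $V(t(v))\ge v$ for some $v\in[v_0,v_1]$, and put $t_1=t(v_1)$. On $E$ we have $V(t_1)\ge v_0$, so

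$$\mathbb P(E)=\frac{\bar\Phi(t_1)}a\int_{S_0}\mathbb E\Big[\frac{\mathbf 1_E}{V(t_1)}\ \Big|\ Z(s)\ge t_1\Big]ds,\tag{18}$$

with integrand at most $1/v_0$.

Fix an interior point $s$ other than the center of the ball, and condition on $Z(s)\ge t_1$. As in (9), the field $w\mapsto z\{Z(s+w/z)-t_1\}$ converges in law, uniformly on compact sets, to

$$\mathcal E+\eta(w)=\Theta-\|w-\xi\|^2/2.$$

Here $\mathcal E$ is standard exponential and independent of $\xi$, and $\Theta=\mathcal E+\|\xi\|^2/2$. Thus $\Theta$ has density $m(y)e^{-y}$, where $m(y)=y^{d/2}/(d/2)!$ is the inverse of $H$.

By (17), points with $\|w\|>L$ make a conditional mean contribution to $V(t_1)$ that vanishes uniformly as $L\to\infty$. Hence $h\mapsto V(t_1+h/z)$ converges in law to $m((\Theta-h)_+)$, in the uniform norm on $h\ge0$. Also, uniformly on $[v_0,v_1]$,

$$z(t(v)-t_1)\to h(v):=\log\frac{\beta(r+v_1)}{\beta(r+v)}.$$

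In the limit, $E$ becomes $\{\Theta\ge h^*\}$ with $h^*=\min_{[v_0,v_1]}(h+H)$, and $\mathbb P(\Theta=h^*)=0$. The integrand in (18) therefore tends to $\mathbb E[1/m(\Theta);\Theta\ge h^*]=e^{-h^*}$. It follows that

$$\mathbb P(E)/\alpha\to\beta(r+v_1)e^{-h^*}=\max_{v_0\le v\le v_1}\beta(r+v)\bar G(v).$$

Letting $v_1\to\infty$ proves (16).

*Small $v$.* If $0<V(T)<v_0$, then $\sup_SZ\ge T\ge t(v_0)$. By Piterbarg's theorem, this has probability at most $(1+o(1))\alpha\beta(r+v_0)$. When $r=0=\beta(0)$, let $v_0\to0$ to obtain the second assertion.

When $r>0$, this bound and (16) give $\mathbb P(V(T)>0)=O(\alpha)$. Dominated convergence in

$$\mathbb E\,\Gamma(T)=\int_0^\infty\frac r{(r+v)^2}\,\mathbb P(V(T)\ge v)\,dv+o(\alpha)$$

now yields (7). □

**Corollary 2** *(Maximality.)*

PROOF. For $\beta_d$, Lemma 1 places the supremum in (7) at $w=v$, and Lemma 2 gives the value one. For the higher curve, (7) is at least the left side of (5). By continuity, that integral exceeds $I_0(r)=1$. □

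## 7. DISCUSSION

For smooth, nonnegatively correlated Gaussian fields, the familywise and BH discoveries can be combined at no asymptotic cost in FDR. When $d\ge2$ there is room for more, and the renewal curve uses all of it in the sense of Corollary 2. Three questions remain.

First, Theorem 1 is asymptotic, like the p-value approximation of PGVW, whereas the guarantee for $T_{BH}$ holds exactly. We have no explicit bound on $\varepsilon(z)$ and report no simulations. A version with boundary and curvature corrections would be useful at moderate thresholds.

Second, maximality is proved as $\alpha\to0$, among curves that do not depend on $\alpha$. On a growing domain with fixed $\alpha$, several noise clumps can be rejected together. A curve depending on $\alpha$ might exploit this.

Third, the proof uses $\rho\ge0$, which excludes the slightly negative correlations in the scan statistic of PGVW. Without a sign condition, even BH can exceed its level in finite Gaussian problems; see Lei (2026) and Lyu and Wang (2026). For rough fields, clumps are no longer paraboloids, and we do not know the appropriate curve.
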